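# Limits on the Convergence Rate of Two–Term Conjugate Gradient Methods, and the Role of the Third Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all conjugate gradient methods whose direction combines the current gradient with the previous direction. The coefficients may depend on the Hessian, the minimizer and all earlier line search errors. For strictly convex quadratics with $n$ distinct eigenvalues, we bound the error from below at every iteration when the steplengths carry worst-case or uniformly random relative errors of size at most $\sigma$. On a suitable quadratic with condition number $\kappa$, the convergence factor is at least
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big(\frac{\sigma^2}{7n^6\sqrt\kappa}\Big)^{1/n}.$$
The exponent $2/n$ of $\sigma$ is sharp if the method may choose its nominal steplength. With exact line searches and $n\ge5$, every deterministic two–term formula that uses only data at the iterates and satisfies a uniform angle condition has R–order at most $1+2/(n-4)$ on some strongly convex function with Lipschitz Hessian. In contrast, a three–term method with $O(n)$ storage has, in exact arithmetic, convergence factor at most $\sigma$ under every strong Wolfe search with parameter $\sigma$, whenever it converges to a minimizer with positive definite, locally Lipschitz Hessian.

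**Keywords:** conjugate gradient method, three–term direction, inexact line search, lower bound, rate of convergence.

**AMS Subject Classification:** 65K05; 90C30; 90C60.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and $n\ge2$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^TAx$. A conjugate gradient (CG) method sets
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=1,2,\dots, \tag{1.1}$$
usually with a steplength that satisfies the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.2}$$
where $0<\rho<\sigma<1$. We call the method *two–term* if
$$d_k=a_kg_k+b_kd_{k-1},\qquad d_0=0, \tag{1.3}$$
for real numbers $a_k,b_k$. This class contains the Fletcher–Reeves, Polak–Ribière–Polyak (PRP), Hestenes–Stiefel, Dai–Yuan, Dai–Liao and Hager–Zhang methods [10], together with their spectral, hybrid and restarted versions.

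*Three–term* methods add a multiple of $y_{k-1}$ to (1.3). Zhang, Zhou and Li [16] used this term to obtain the sufficient descent property $g_k^Td_k=-\|g_k\|^2$, and Cheng [2] obtained the same property with two terms. Dong, Liu, He, Babaie–Kafaki and Ghanbari [8] combined these two directions. They chose the weight by a secant or conjugacy condition, in the hope of inheriting the fast local convergence of Newton's method. They proved global convergence but gave no rate. Since one end of their family is two–term, their work raises a basic question: does the third term make possible a speed of convergence that no choice of $a_k,b_k$ can reach?

Earlier results do not answer this question. Restarted CG converges $n$–step quadratically if the line searches are exact [4] or become exact quickly enough [12]. Without restarts the classical formulas may converge only linearly [5, 15]. The lower bounds of [6, 11, 13] use nonquadratic functions and concern, respectively, particular formulas, exact subspace minimization and predetermined coefficients. The information-based bound of [14] covers all formulas and gives the Chebyshev factor
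$$q_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
where $\kappa$ is the condition number. On quadratics, however, it says nothing after $n$ iterations. By then a method can have learned the spectrum, and it might use later coefficients to repair earlier line search errors.

We prove that such repair is necessarily slow. Here the R–factor is $\limsup\|x_k-x^*\|^{1/k}$, and R–order at most $p$ means $\ln(1/\|x_k-x^*\|)=O(p^k)$.

- On a quadratic with distinct eigenvalues, let the steplengths carry worst-case or uniformly random relative errors of size at most $\sigma$. Then a two–term method can reduce the *product* of the $n$ error components by only a factor of order $\sigma^2$ per iteration, on average (Theorem 1). Newton's direction gives $\sigma^n$.
- For a suitable spectrum, the Chebyshev bound therefore holds at *every* iteration, with a correction to the factor that tends to one as $n\to\infty$ (Theorem 2). Theorem 3 shows how far this is sharp.
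- With exact searches and $n\ge5$, deterministic two–term formulas that use only data at the iterates and satisfy a uniform angle condition have worst-case R–order at most $1+2/(n-4)$ on strongly convex functions with Lipschitz Hessian (Theorem 4). In this class, $n$–step quadratic convergence is thus optimal up to a constant factor in the number of steps.
- A three–term method attains the R–factor $\sigma$, independently of $n$ and $\kappa$, at minimizers with positive definite, locally Lipschitz Hessian (Theorem 5).

The lower bounds are the main contribution. To our knowledge, Theorems 1 and 2 are the first on quadratics that cover all two–term rules beyond the $n$th iteration.

## 2 Motivation and Properties

In this section we describe the model and construct the quantities on which the lower bounds rest. Let
$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),$$
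with distinct $\lambda_i>0$. We write the steplength as
$$\alpha_k=(1+\eta_k)\bar\alpha_k,\qquad|\eta_k|\le\sigma_k. \tag{2.1}$$
A *two–term rule* specifies $a_k,b_k$, the nominal steplength $\bar\alpha_k\in\mathbb R$ and the tolerance $\sigma_k\in(0,1]$ as arbitrary functions of $A$, $x_1$ and $\eta_1,\dots,\eta_{k-1}$. It knows everything except the errors that have not yet occurred.

**Remark 1.** Let $d_k$ be a descent direction and $\bar\alpha_k$ the exact steplength. Then
$$g_{k+1}^Td_k=-\eta_kg_k^Td_k,\qquad f(x_{k+1})-f(x_k)=\tfrac12(1-\eta_k)\alpha_kg_k^Td_k.$$
Hence, in the usual case $\rho\le(1-\sigma)/2$, the steps (2.1) with $\sigma_k=\sigma$ are exactly those allowed by (1.2).

The product of the error components is not an adequate measure of progress. A rule may spend many iterations preparing a direction close to Newton's and then reduce all components at once. We therefore also measure, for each set $I$ of $2m$ coordinates, what would remain if $m$ error-free steps were used to annihilate the coordinates in $I$. This is a rational interpolation problem, and it leads to the following determinants.

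Put $[n]=\{1,\dots,n\}$, $\mathcal N=\{0\}\cup[n]\cup\{\infty\}$ and $\lambda_0=0$. Let $\delta_{ij}=|\lambda_i-\lambda_j|$, with the convention $\lambda_\infty-\lambda_i=1$, and let $\Delta(J)=\prod_{\{i,j\}\subset J}\delta_{ij}$.

A *configuration* is a family $c=(c_j)_{j\in\mathcal N}$ of vectors $c_j=(u_j,v_j)\in\mathbb R^2$. For $J\subset\mathcal N$ with $|J|=2m$, let $M(J;c)$ be the absolute value of the determinant whose rows, indexed by $j\in J$, are
$$(u_j,\lambda_ju_j,\dots,\lambda_j^{m-1}u_j,\;v_j,\lambda_jv_j,\dots,\lambda_j^{m-1}v_j)\quad(j\ne\infty),$$
$$(0,\dots,0,u_\infty,\;0,\dots,0,v_\infty)\quad(j=\infty).$$
Set $M(\emptyset;c)=1$ and $\mu(J;c)=M(J;c)/\sqrt{\Delta(J)}$. These numbers do not change when one matrix of determinant $\pm1$ is applied to all the $c_j$. For $I\subset[n]$ of even size, define
$$H_I(c)=\frac{\mu(I\cup\{0,\infty\};c)^{\,n-2}}{\prod_{l=1}^n\mu\big((I\triangle\{l\})\cup\{\infty\};c\big)}, \tag{2.2}$$
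where $\triangle$ is the symmetric difference.

A *state* is a pair $(u,v)\in\mathbb R^n\times\mathbb R^n$, which stands for $(x_k,d_{k-1})$. We identify it with the configuration
$$c_0=(1,0),\qquad c_i=(u_i,v_i)\ \ (i\in[n]),\qquad c_\infty=(0,1).$$
In particular, $H_\emptyset(u,v)=1/\prod_i|u_i|$. For a state, put $K=J\setminus\{\infty\}$. Laplace expansion gives
$$M(J)=\Big|\sum_{S\subset K,\ |S|=\lfloor|K|/2\rfloor}\pm\,\Delta(S)\Delta(K\setminus S)\prod_{j\in S}v_j\prod_{j\in K\setminus S}u_j\Big|. \tag{2.3}$$
Thus each $M(J)$ is the absolute value of a nonzero polynomial in the state. We call a state *regular* if $M(J)>0$ whenever $\infty\in J$. The regular states form an open dense set.

The first property is that the choice of direction has no effect on $H_I$.

**Lemma 1.** *If $(u,v)$ is regular and $b\ne0$, then $(u,aAu+bv)$ is regular and has the same values $H_I$.*

*Proof.* Let $\infty\in J$ and $|J|=2m+2$. Expansion along row $\infty$ leaves the columns $u,\dots,\lambda^mu,v,\dots,\lambda^{m-1}v$. Replacing $v_j$ by $a\lambda_ju_j+bv_j$ keeps $v_0=0$ and multiplies $M(J)$ by $|b|^m$. For $|I|=2m$, the resulting exponent of $|b|$ in (2.2) is
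$$(n-2)m-(n-2m)m-2m(m-1)=0.\qquad\square$$

The second property is a symmetry that reduces statements about $H_I$ to the case $I=\emptyset$. It is a coordinate form of the classical elementary (Hecke) transformation of rank two bundles, and we verify it directly.

**Lemma 2.** *Let $i,j\in[n]$, and let $c_i,c_j$ be linearly independent. There are a configuration $\tilde c$ and a number $C>0$ such that*
$$\mu(J\triangle\{i,j\};c)=C\mu(J;\tilde c)\quad\text{for all }J\subset\mathcal N\text{ of even size}.$$
*The number $C$ and the vectors $\tilde c_l$ with $l\ne\infty$ do not depend on $c_\infty$.*

*Proof.* After applying a matrix of determinant $\pm1$, we may assume $c_i=(s,0)$ and $c_j=(0,s)$ with $s>0$. Put $\tilde s=\sqrt{\delta_{ij}}/s$ and
$$\tilde c_i=(0,\tilde s),\qquad\tilde c_j=(\tilde s,0),\qquad\tilde c_l=\frac{\big((\lambda_l-\lambda_i)u_l,\ (\lambda_l-\lambda_j)v_l\big)}{\sqrt{\delta_{li}\delta_{lj}}}\quad(l\ne i,j).$$

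A row with vector $(s,0)$ at the node $\lambda_i$ can be eliminated by passing to the basis $1,(\lambda-\lambda_i),(\lambda-\lambda_i)\lambda,\dots$ in the first block of columns. This extracts the factor $s$, shortens that block by one column and multiplies every other $u_l$ by $\lambda_l-\lambda_i$. A row with vector $(0,s)$ is eliminated in the same way from the second block.

Let $K\subset\mathcal N\setminus\{i,j\}$, $U_i=\prod_{l\in K}\delta_{li}$ and $U_j=\prod_{l\in K}\delta_{lj}$. If $|K|$ is even, elimination gives
$$M(K\cup\{i,j\};c)=s^2\sqrt{U_iU_j}\,M(K;\tilde c),\qquad M(K\cup\{i,j\};\tilde c)=\tilde s^2\sqrt{U_iU_j}\,M(K;c).$$
If $|K|$ is odd, it gives
$$M(K\cup\{j\};\tilde c)=(\tilde s/s)\sqrt{U_j/U_i}\;M(K\cup\{i\};c),$$
and the same relation with $i$ and $j$ interchanged. Finally, $\Delta(K\cup\{i\})=\Delta(K)U_i$ and $\Delta(K\cup\{i,j\})=\Delta(K)U_iU_j\delta_{ij}$. So the claim holds in all four cases with $C=s/\tilde s=s^2/\sqrt{\delta_{ij}}$. $\square$

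The third property controls the effect of a step. The spectrum enters only through
$$\omega_i=\frac{\lambda_i^{n-2}}{\prod_{l\in[n]\setminus\{i\}}\delta_{il}},\qquad\Gamma=\max_{1\le i<j\le n}\delta_{ij}\sqrt{\omega_i\omega_j}. \tag{2.4}$$

**Lemma 3.** *Let $(u,v)$ be regular and let $I\subset[n]$ have even size. There are real numbers $t_1,\dots,t_n$ such that, whenever $(u+\alpha v,v)$ is regular,*
$$H_I(u+\alpha v,v)\le\Gamma\sum_{1\le i<j\le n}\frac{H_{I\triangle\{i,j\}}(u,v)}{|1+\alpha t_i|\,|1+\alpha t_j|}. \tag{2.5}$$

*Proof.* Let $c,c'$ be any two configurations that differ only at $\infty$ and have all $\mu(J)>0$. We first show that
$$H_I(c')\le\Gamma\sum_{i<j}\frac{H_{I\triangle\{i,j\}}(c)}{R_iR_j},\qquad R_i=\frac{\mu((I\triangle\{i\})\cup\{\infty\};c')}{\mu((I\triangle\{i\})\cup\{\infty\};c)}. \tag{2.6}$$
Split $I$ into pairs and apply Lemma 2 to both configurations, once for each pair. Each application multiplies both sides by the same constant. It therefore suffices to treat $I=\emptyset$.

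We may assume $c_\infty=(0,1)$. Write $c'_\infty=(-\alpha,\beta)$. For $0\le l\le n$, put $u'_l=\beta u_l+\alpha v_l$ and $W_l=(u_l,\lambda_lu_l,v_l)^T$, and let $[ijl]=\det(W_i,W_j,W_l)$. Then
$$\mu(\{l,\infty\};c)=|u_l|,\qquad\mu(\{l,\infty\};c')=|u_l'|,\qquad M(\{i,j,l,\infty\};c)=|[ijl]|.$$
By (2.2) and (2.4),
$$\prod_{l\in[n]\setminus\{i,j\}}\left|\frac{[ij0]}{[ijl]}\right|=\delta_{ij}\sqrt{\omega_i\omega_j}\,|u_iu_j|\,H_{\{i,j\}}(c). \tag{2.7}$$

We now use the interpolation formula of Chung and Yao [3] in the form
$$(W_0^T\zeta)^{n-2}=\sum_{1\le i<j\le n}\ \prod_{l\in[n]\setminus\{i,j\}}\frac{[ij0]}{[ijl]}\,W_l^T\zeta,\qquad\zeta\in\mathbb R^3. \tag{2.8}$$
To verify it, consider the $\binom n2$ points $W_i\times W_j$. The product $\prod_{l\in[n]\setminus\{i,j\}}W_l^T\zeta$ is nonzero at $W_i\times W_j$ and zero at the other points. These products are thus a basis of the $\binom n2$–dimensional space of forms of degree $n-2$, and evaluation at the points gives the coefficients in (2.8).

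Take $\zeta=(\beta,0,\alpha)^T$ in (2.8) and divide by $\prod_{l\in[n]}u'_l$. The triangle inequality and (2.7) give (2.6).

Finally, let $c$ be the state $(u,v)$ and take $c'_\infty=(-\alpha,1)$. The shear $(u_l,v_l)\mapsto(u_l+\alpha v_l,v_l)$ turns $c'$ into the state $(u+\alpha v,v)$. Determinants are linear in row $\infty$, so $R_i=|1+\alpha t_i|$ with $t_i$ independent of $\alpha$. The extra assumption that $\mu(J)>0$ for $\infty\notin J$ holds on a dense set by (2.3), and it is removed by continuity. $\square$

Only two factors appear in each denominator of (2.5), whatever the dimension. This is the source of the exponent $2/n$.

## 3 Convergence Analysis

For regular states define
$$Z(u,v)=\sum_{I\subset[n],\ |I|\text{ even}}H_I(u,v)^{1/3}.$$
At any other state, let $Z$ be the lower limit, possibly infinite, along regular states. Then $Z$ is lower semicontinuous, and
$$Z(u,v)\ge\prod_{i=1}^n|u_i|^{-1/3}. \tag{3.1}$$
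We bound first the growth of $Z$ and then its initial value.

**Lemma 4.** *Let $(u,v)$ be any state, let $a,b,\bar\alpha\in\mathbb R$, and let $\eta$ be uniform on $[-\sigma,\sigma]$ with $0<\sigma\le1$. Put $v^+=aAu+bv$ and $u^+=u+(1+\eta)\bar\alpha v^+$. Then*
$$\mathbb E\,Z(u^+,v^+)\le\big(14n^6\Gamma/\sigma^2\big)^{1/3}Z(u,v).$$

*Proof.* We claim that, for every real $t$,
$$\mathbb E\,|1+(1+\eta)t|^{-2/3}\le3(2/\sigma)^{2/3}. \tag{3.2}$$
This is clear for $t\ge0$. For $t<0$, let $s=1+\eta$, and let $\bar s$ be the point of $[1-\sigma,1+\sigma]$ nearest to $-1/t$. Then $|1+st|\ge|1-s/\bar s|\ge|s-\bar s|/2$. Also $\mathbb E|s-\bar s|^{-2/3}\le\mathbb E|\eta|^{-2/3}=3\sigma^{-2/3}$. This proves (3.2).

Suppose that $(u,v)$ is regular and $b\ne0$. By Lemma 1, $(u,v^+)$ is regular and has the same $H_I$. The determinants are affine in the steplength, so $(u^+,v^+)$ is regular for all but finitely many $\eta$.

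Take cube roots in (2.5) and use the subadditivity of the cube root. Bound the expectation of each term by the Cauchy–Schwarz inequality and (3.2), and sum over $I$. Each set occurs $\binom n2$ times on the right, so
$$\mathbb E\,Z(u^+,v^+)\le3\binom n2(4\Gamma/\sigma^2)^{1/3}Z(u,v).$$
The claim follows from $108\binom n2^3\le14n^6$.

In general, choose regular states tending to $(u,v)$ along which $Z$ tends to $Z(u,v)$, and choose nonzero numbers tending to $b$. Lower semicontinuity and Fatou's lemma give the result. $\square$

**Lemma 5.** *If all $u_i\ne0$, then $Z(u,0)\le n\prod_i|u_i|^{-1/3}$.*

*Proof.* Number the eigenvalues so that $\omega_n=\max_i\omega_i$. Put $v_i=T^iu_i$ for $i\in[n]$ and let $T\to\infty$. In (2.3), the term in which $S$ consists of the largest indices dominates. Hence $(u,v)$ is regular for large $T$.

Let $|I|=2m\ge2$. Let $S$ consist of the $m$ largest elements of $I$, and let $\Sigma$ be their sum and $p$ their minimum. The numerator of (2.2) has order $T^{(n-2)\Sigma}$. The $l$th factor of the denominator has exponent

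- $\Sigma+\max\{l-p,0\}$ if $l\notin I$;
- $\Sigma-l$ if $l\in S$;
- $\Sigma-p$ if $l\in I\setminus S$.

Therefore $H_I$ has order $T^{-\sum_{l>p}(l-p)}$. It tends to zero unless $p=n$, that is, unless $I=\{i,n\}$. In that case $|[in0]/[inl]|\to\lambda_i/(\delta_{il}|u_l|)$, and (2.7) gives
$$H_{\{i,n\}}\to H_\emptyset\sqrt{\omega_i/\omega_n}\le H_\emptyset.$$
Thus $\lim_{T\to\infty}Z(u,v)\le nH_\emptyset^{1/3}$. By Lemma 1, $Z(u,bv)=Z(u,v)$ for $b\ne0$. Letting $b\to0$ gives $Z(u,0)\le Z(u,v)$, which completes the proof. $\square$

We can now state the main result. Superscripts denote coordinates.

**Theorem 1.** *Let $A$ have distinct positive eigenvalues, let $x_1$ have no zero coordinate, and consider any two–term rule.*

*(a) There are errors $\eta_1,\eta_2,\dots$ satisfying (2.1) such that, for every $k\ge1$,*
$$\prod_{i=1}^n\left|\frac{x_{k+1}^{(i)}}{x_1^{(i)}}\right|\ge\frac1{n^3}\prod_{j=1}^k\frac{\sigma_j^2}{14n^6\Gamma}. \tag{3.3}$$

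*(b) Suppose that the rule is measurable and that each $\eta_k$, given the past, is uniform on $[-\sigma_k,\sigma_k]$. Let $0<\epsilon<1$. With probability at least $1-\epsilon$, inequality (3.3) holds for all $k$ with its right side multiplied by $\epsilon^3$.*

*Proof.* For $k\ge0$ put
$$Y_k=Z(x_{k+1},d_k)\prod_{j=1}^k\Big(\frac{\sigma_j^2}{14n^6\Gamma}\Big)^{1/3}.$$
By Lemma 4, the average of $Y_k$ over $\eta_k$ is at most $Y_{k-1}$.

For (a), choose $\eta_k$ successively so that $Y_k\le Y_{k-1}$. Then $Y_k\le Y_0$, and (3.3) follows from (3.1) and Lemma 5.

In (b), $Y_k$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\sup_kY_k>Y_0/\epsilon)\le\epsilon$, and we conclude in the same way. $\square$

**Remark 2.** If the tolerances are bounded away from zero, then under random errors finite termination and R–superlinear convergence both have probability zero. The recurrences act separately on each eigencomponent. Hence the theorem also applies in higher dimension, to any $n$ nonzero components that belong to distinct eigenvalues.

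**Theorem 2.** *Let $n\ge2$ and $\kappa>1$. There are a quadratic on $\mathbb R^n$ with condition number $\kappa$ and a point $x_1$ with the following property. For every two–term rule with $\sigma_k\ge\sigma>0$, some errors satisfying (2.1) give*
$$\|x_{k+1}\|_A\ge\frac13\left[q_\kappa\Big(\frac{\sigma^2}{7n^6\sqrt\kappa}\Big)^{1/n}\right]^k\|x_1\|_A\qquad\text{for all }k. \tag{3.4}$$
*In the setting of Theorem 1(b), the same bound holds with $1/24$ in place of $1/3$, with probability at least $1-2^{-n}$.*

*Proof.* Let the numbers $1/\lambda_i$ be the $n$ extreme points of the Chebyshev polynomial $T_{n-1}$, transferred to $[1/\kappa,1]$. Let $\ell_i$ be the Lagrange basis polynomials for these nodes. A direct calculation gives $|\ell_i(0)|=\lambda_i\omega_i$. The signs of the $\ell_i(0)$ alternate along the nodes, so interpolating the transferred Chebyshev polynomial at $0$ gives
$$\sum_i\lambda_i\omega_i=T_{n-1}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le q_\kappa^{-n}.$$
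Since $\delta_{ij}\le\sqrt{\kappa\lambda_i\lambda_j}$, it follows that $\Gamma\le\frac12\sqrt\kappa\,q_\kappa^{-n}$.

Take $x_1^{(i)}=\lambda_i^{-1/2}$. By the arithmetic–geometric mean inequality, $\|x_{k+1}\|_A/\|x_1\|_A$ is at least the $n$th root of the left side of (3.3). Now use $n^{3/n}\le3$, and take $\epsilon=2^{-n}$ for the last statement. $\square$

**Remark 3.** For $\kappa=n^2$, we have $q_\kappa^{-n}\le9$. So, with the errors of (3.4), reducing $\|x\|_A$ by a factor $\epsilon$ takes at least
$$\frac{n\ln(1/(3\epsilon))}{\ln(63n^7/\sigma^2)}$$
iterations, however small $\epsilon$ is. With exact searches, $n$ iterations suffice.

The next theorem shows that both $q_\kappa$ and a power $\sigma^{\Theta(1/n)}$ belong in (3.4).

**Theorem 3.** *Let $f$ be as in Section 2, with condition number $\kappa$, and let $0<\sigma<1$.*

*(a) For every $r>\sigma^{2/n}$, some two–term rule with $\sigma_k=\sigma$ has R–factor at most $r$ for all errors satisfying (2.1).*

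*(b) For every $r>\sigma^{1/n}$, some two–term descent method has R–factor at most $r$ for all steplengths satisfying (1.2).*

*(c) The conclusion of (b) holds for every $r>q_\kappa$ if $\sigma$ is below a positive threshold that depends only on $r$ and $\kappa$.*

*Proof.* (a) From a point $x$, take a step along $-Ax$ with $\bar\alpha=1$. The next step can be aimed at any point of $x+\operatorname{span}\{Ax,A^2x\}$, and in particular at $(I-A/\lambda_i)(I-A/\lambda_j)x$. Aim at this point $N$ times in succession. All these steps lie on one line.

These $N+1$ iterations multiply coordinates $i$ and $j$ by $O(\sigma^N)$ and the others by $O(1)$, with constants independent of $N$. Using the pairs $(1,2),(2,3),\dots,(n,1)$ in turn, we multiply every coordinate by $O(\sigma^{2N})$ in $n(N+1)$ iterations. Now take $N$ large.

(b), (c) Use the modified Fletcher–Reeves direction of [17],
$$d^+=-\Big(1+\frac{d^Tg^+}{\|g\|^2}\Big)g^++\frac{\|g^+\|^2}{\|g\|^2}d,\qquad g^+=g+(1+\eta)\frac{\|g\|^2}{d^TAd}Ad,$$
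restarted every $m$ iterations. We have $g^Td=-\|g\|^2$ throughout. Moreover, $\|g^+\|\le\sqrt\kappa\|g\|$ and $\|d^+\|\le\|g^+\|(1+\sqrt\kappa\|d\|/\|g\|)$. So $(g,d)$ stays in a cone $\|g\|\le\|d\|\le C\|g\|$, where $C=C(m,\kappa)$.

The map $(g,d)\mapsto(g^+,d^+)$ is homogeneous of degree one. Its derivatives in $(g,d,\eta)$ are bounded near the unit section of the cone. It is therefore Lipschitz on the cone, and its dependence on $\eta$ is $O(|\eta|\|g\|)$, with constants depending only on $m$ and $\kappa$. Hence, if all $|\eta|\le\bar\sigma$, a cycle started at $x$ ends within $A$–distance $C'(m,\kappa)\bar\sigma\|x\|_A$ of the exact CG iterate.

For (c), a cycle therefore reduces $\|x\|_A$ by the factor $2q_\kappa^m+C'\sigma$. Choose $m$ large and then $\sigma$ small.

For (b), take $m=n$ and repeat each search $N$ times along the same line. Reverse the direction after an overshoot, and move on if the line minimizer is reached. Then $\bar\sigma=\sigma^N$, and at most $nN$ iterations reduce the error by $O(\sigma^N)$. Take $N$ large. $\square$

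On a quadratic, a line search can be made exact by interpolation. On other functions, however, the nonquadratic part acts like a line search error, because a change of $g_k$ along $d_{k-1}$ does not change the plane in (1.3).

Let $\mathcal F$ be the class of $C^2$ functions with Lipschitz Hessian and minimizer $0$ such that $\nabla^2f(0)=A$ and $\frac12A\preceq\nabla^2f\preceq2A$.

**Assumption 3.1.** The method uses exact line searches. It computes a nonzero direction (1.3) deterministically from $A$, the iterates so far, and the values and derivatives of $f$ at these iterates. There is $\vartheta\in(0,1]$ such that $-g_k^Td_k\ge\vartheta\|g_k\|\|d_k\|$ for all $f\in\mathcal F$ and all $k$.

The PRP method satisfies this assumption, with or without restarts. Indeed, exact searches give $b_k=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$, so $\|d_k\|\le(1+4\kappa)\|g_k\|$. The methods of [2, 8, 16] are also covered, since under exact searches they take PRP or restart steps.

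**Theorem 4.** *Let $n\ge5$, let $A$ have distinct eigenvalues, and let $x_1$ have no zero coordinate and satisfy $\|x_1\|_A\le1$. Under Assumption 3.1, there are $f\in\mathcal F$ and $C>0$ such that*
$$\|x_k\|_A\ge\exp\Big(-C\Big(1+\frac2{n-4}\Big)^k\Big)\qquad\text{for all }k.$$

*Proof.* Write $|x|=\|x\|_A$ and $\tau=\vartheta^2/(32\kappa)$. The proof has three steps.

*Step 1: The form of $f$.* Fix a smooth function $\psi$ that equals one near $0$ and is supported in $\{|x|<1\}$. We take
$$f(x)=\tfrac12x^TAx+\sum_j\phi_j(x),\qquad\phi_j(x)=h_j^T(x-x_j)\,\psi\Big(\frac{x-x_j}{\tau|x_j|}\Big),$$
where $h_1=0$ and
$$0<|x_{j+1}|\le(1-3\tau)|x_j|,\qquad\|h_j\|\le\epsilon\|A\|^{1/2}|x_j|^2. \tag{3.5}$$
Under (3.5) the supports of the $\phi_j$ are disjoint. Also $\|\nabla^i\phi_j(x)\|=O(\epsilon|x|^{3-i})$ for $0\le i\le3$, uniformly in $j$. So, for small $\epsilon\in(0,\tau]$, the function $f$ and all its partial sums belong to $\mathcal F$, and $\nabla f(x_j)=Ax_j+h_j$.

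*Step 2: The iterates.* Suppose that $x_j,h_j$ have been chosen for $j\le k$ so that (3.5) holds, $h_j$ is a multiple of $d_{j-1}$, and $Z(x_k,d_{k-1})<\infty$. Suppose also that the method generates $x_1,\dots,x_k$ on the $k$th partial sum. For $k=1$ this holds by Lemma 5.

The next direction $d_k$ lies in $\operatorname{span}\{Ax_k,d_{k-1}\}$. If $\epsilon$ is small enough, independently of $k$, the angle condition and (3.5) give $-x_k^TAd_k\ge\frac\vartheta2\|Ax_k\|\|d_k\|$. Let $\bar x=x_k+\bar\alpha_kd_k$ minimize $|x|$ on the search line. Then $\bar\alpha_k>0$ and
$$|\bar x|\le\sqrt{1-\vartheta^2/(4\kappa)}\,|x_k|\le(1-4\tau)|x_k|.$$
Moreover $\bar x\ne0$. Otherwise $u^+=-\eta x_k$ in Lemma 4, and (3.1) would make the expectation there infinite.

Put $\sigma_k=\epsilon|\bar x|^2/|x_k|$. As in the proof of Theorem 1, choose $|\eta_k|\le\sigma_k$ with $Y_k\le Y_{k-1}$, and set
$$x_{k+1}=x_k+(1+\eta_k)\bar\alpha_kd_k,\qquad h_{k+1}=-\frac{d_k^TA(x_{k+1}-\bar x)}{\|d_k\|^2}\,d_k.$$
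Then $|x_{k+1}-\bar x|\le\epsilon|\bar x|^2$ and $|\bar x|\le|x_{k+1}|\le(1+\epsilon)|\bar x|$. So (3.5) is preserved. Since $d_k^TA\bar x=0$, we also have $d_k^T(Ax_{k+1}+h_{k+1})=0$.

Adding later functions $\phi_j$ changes no data at earlier iterates. By strict convexity, the condition $g_{j+1}^Td_j=0$ characterizes the exact step. This completes the induction and shows that the method generates the whole sequence on $f$.

*Step 3: The rate.* Since $Y_k\le Y_0$, inequality (3.3) holds, with $\sigma_j\ge\epsilon|x_{j+1}|^2/(4|x_j|)$. Put $L_k=-\ln|x_k|\ge0$ and $S_k=L_1+\dots+L_k$. Taking logarithms gives, for a constant $C_1$,
$$nL_{k+1}\le C_1k+2\sum_{j=1}^k(2L_{j+1}-L_j)\le C_1k+4L_{k+1}+2S_k.$$
Hence $S_{k+1}\le(1+\frac2{n-4})S_k+C_1k$, and so $L_k\le S_k=O\big((1+\frac2{n-4})^k\big)$. $\square$

Restarted CG doubles the number of correct digits every $n$ iterations [4, 12]. By Theorem 4, no formula satisfying Assumption 3.1 can guarantee to do so in fewer than $\frac{\ln2}2(n-4)$ iterations on average.

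## 4 Comparison with a Three–Term Method

We now show that a multiple of $y_{k-1}$ removes the obstruction of Theorems 1 and 2. The comparison is theoretical and assumes exact arithmetic.

The method searches towards a target $z_k=x_k+p_k$. If $s_k=t_kp_k$, then on a quadratic $g_k+y_k/t_k$ is the gradient at $z_k$, whatever the steplength. The target can therefore be moved by gradient steps that the line search does not disturb.

Predicting gradients in this way goes back to Dixon [7]. Ansari-Önnestam and Forsgren [1] recover the Newton step on quadratics, for arbitrary steplengths, from curvature information along two directions. The use of Ritz values as reciprocal steplengths follows Fletcher [9].

**Algorithm 4.1**

*Step 0.* Choose $0<\rho<\sigma<1$ and $x_1$. Set $p_1=-g_1$ and $k=1$. Stop whenever $g_k=0$.

*Step 1.* Set $\varepsilon=\min\{1,\|g_k\|\}^{1/8}$, $\nu=\|g_k\|^{5/2}$ and $j=0$. If $-g_k^Tp_k\le\varepsilon\|g_k\|\|p_k\|$ or $\varepsilon\|p_k\|>\|g_k\|$, reset $p_k=-g_k$.

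*Step 2.* If $g_k^Tp_k=0$, replace $p_k$ by $p_k-\|g_k\|g_k$. Set $d_k=-\|g_k\|^2p_k/(g_k^Tp_k)$ and take any step satisfying (1.2). Write $s_k=t_kp_k$ and put $r_j=g_k+y_k/t_k$.

*Step 3.* If $j<n$, set $\theta_j=1$. If $j=n$, define a linear functional on polynomials of degree at most $2n$ by
$$\mathcal L\big((1-\lambda)^i\big)=r_{\lfloor i/2\rfloor}^Tr_{\lceil i/2\rceil}+\nu\int_0^\infty(1-\lambda)^ie^{-\lambda}d\lambda,\qquad0\le i\le2n,$$
and choose $\theta_n,\dots,\theta_{2n-1}$ as follows. If $\mathcal L(P^2)>0$ and $\mathcal L(\lambda P^2)>0$ for all $P\ne0$ of degree less than $n$, take the zeros of the monic $\mathcal L$–orthogonal polynomial $\pi$ of degree $n$. Otherwise take them all equal to one.

*Step 4.* Set $p_{k+1}=p_k-s_k-r_j/\theta_j$ and increase $k$ and $j$ by one. Go to Step 1 if $j=2n$, and to Step 2 otherwise.

By construction, $d_k\in\operatorname{span}\{g_k,d_{k-1},y_{k-1}\}$ and $g_k^Td_k=-\|g_k\|^2$. The method stores a fixed number of vectors and $O(n)$ scalars. The zeros in Step 3 are real and positive, and each satisfies $\theta=\mathcal L(\lambda P^2)/\mathcal L(P^2)$ with $P=\pi/(\lambda-\theta)$.

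**Theorem 5.** *Let Algorithm 4.1 generate an infinite sequence.*

*(a) If the level set $\{x:f(x)\le f(x_1)\}$ is bounded and $\nabla f$ is Lipschitz in a neighborhood of it, then $\liminf\|g_k\|=0$.*

*(b) If $x_k$ converges to a minimizer $x^*$ near which $\nabla^2f$ is Lipschitz and positive definite, then the R–factor is at most $\sigma$.*

*Proof.* (a) Under these assumptions, descent directions and Wolfe steps satisfy Zoutendijk's condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ (see [8, Theorem 1]). At the start of a cycle the summand is at least $\varepsilon^2\|g_k\|^2$. So $g_k\to0$ along these indices.

(b) Put $A=\nabla^2f(x^*)$ and $e_k=x_k-x^*$. Consider a late cycle starting at index $l$, and let $E=\|g_l\|$. Since $f(x_k)$ decreases, $\|e_k\|=O(E)$ for $k\ge l$.

Let $w_j=A(z_{l+j}-x^*)$. For $j<2n$ we use the target of the actual search, and for $j=2n$ the target before Step 1. The vector $y_k/t_k$ is the product of $p_k$ with the mean Hessian on $[x_k,x_{k+1}]$. Hence, as long as the $\theta_j$ are bounded away from zero,
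$$r_j=w_j+O(E^2+E\|w_j\|),\qquad w_{j+1}=(I-A/\theta_j)w_j+O(E^2+E\|w_j\|). \tag{4.1}$$
Step 1 ensures $\|w_0\|=O(E^{7/8})$. So $r_j=(I-A)^jw_0+O(E^{15/8})$ for $j\le n$, and the inner products in Step 3 have errors $O(E^{11/4})=o(\nu)$. Therefore
$$\mathcal L(P)=w_0^TP(A)w_0+\nu\mathcal M(P),$$
where $\mathcal M$ tends to the functional $\int_0^\infty Pe^{-\lambda}d\lambda$ as $l\to\infty$. For large $l$, the test in Step 3 is thus passed, and the quotients $\mathcal L(\lambda P^2)/\mathcal L(P^2)$ have a positive lower bound independent of $l$. The same bound holds for the zeros of $\pi$.

The polynomial $\pi$ minimizes $\mathcal L(P^2)$ among monic polynomials of degree $n$. Comparison with the characteristic polynomial $\chi$ of $A$ gives
$$\|\pi(A)w_0\|^2\le\mathcal L(\pi^2)\le\mathcal L(\chi^2)=O(\nu).$$
By (4.1),
$$w_{2n}=\pi(0)^{-1}(I-A)^n\pi(A)w_0+O(E^{15/8})=O(E^{5/4}).$$

At the start of the next cycle we thus have $p_k=-A^{-1}g_k+O(E^{5/4})$. A reset can then occur only if $\|g_k\|=O(E^{5/4})$. With or without a reset, the target is within $O(E^{5/4})$ of $x^*$, and by (4.1) it remains so throughout that cycle. Consequently,
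$$\|z_k-x^*\|=O(\|e_{k-4n}\|^{5/4}). \tag{4.2}$$

Let $u=d_k/\|d_k\|_A$, and write $e_k=\bar e+\beta u$ and $e_{k+1}=\bar e+\beta'u$ with $\bar e^TAu=0$. The second condition in (1.2) gives $|\beta'|\le\sigma|\beta|+O(\|e_k\|^2)$. The search line contains $z_k$, so $\|\bar e\|_A\le\|z_k-x^*\|_A$. With (4.2), this yields
$$\|e_{k+1}\|_A\le\sigma\|e_k\|_A+C\|e_{k-4n}\|_A^{5/4}.$$
Let $r\in(\sigma,1)$. For large $k$ we have $C\|e_{k-4n}\|_A^{1/4}\le(r-\sigma)r^{4n}$, and induction gives $\|e_k\|_A=O(r^k)$. $\square$

**Remark 4.** The factor $\sigma$ is optimal among all descent methods, including Newton's. On a quadratic, the step with $\eta_k=-\sigma$ satisfies (1.2) and gives $\|e_{k+1}\|_A\ge\sigma\|e_k\|_A$ for every descent direction.

## 5 Conclusions

Under strong Wolfe searches with $\rho\le(1-\sigma)/2$, there are quadratics on which every two–term method needs, in the worst case, at least of order $n/\ln(n/\sigma)$ iterations per digit at arbitrarily high accuracy. A three–term method asymptotically needs only $\ln10/\ln(1/\sigma)$. With exact searches on smooth functions, no two–term formula satisfying Assumption 3.1 improves on $n$–step quadratic convergence by more than a constant factor in the number of steps.

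The three–term form used in [8] thus allows the local rate that Newton's method guarantees under (1.2), and the two–term form does not. We do not claim that the particular method of [8] attains this rate. Nor is Algorithm 4.1 intended for practical use, since computing Ritz values from moments is ill conditioned. The exact exponent of $\sigma$ for two–term methods under (1.2) lies between $1/n$ and $2/n$ and remains open.
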